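# One Override per Input Channel Suffices for Persistent Excitation under Any Input-Constrained Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how often a running controller must be overridden for its closed-loop data to support data-driven predictive control. For a system with $m$ inputs the answer is $m$, whatever the depth $L$ of the Hankel matrix. With exact data from a minimal LTI system, $m$ overrides reach the rank condition in the minimal number of samples, and fewer may never reach it. Our main result is quantitative. Consider any causal closed loop whose inputs stay within $M$ times the override amplitude. For large $L$, a run of $O(L^2)$ samples with $m$ suitably timed pulses gives an input Hankel matrix with smallest singular value at least $e^{-c\sqrt L}$. For $M>13$, overriding at every step cannot improve the order of this exponent in the worst case, and the constants match as $M\to\infty$. The pulses can be triggered by a convex test or, with any prescribed failure probability, timed at random. We also obtain a polynomial bound for incrementally exponentially stable loops, and an $O(L)$ sample count for a single input.

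## I. Introduction

*Data-enabled predictive control* (DeePC) replaces the plant model with a Hankel matrix of recorded trajectories [1], [2]. The depth of this matrix fixes the prediction horizon, and deeper matrices need richer inputs. A controller that pursues performance has no reason to produce such inputs.

Zhang, Zuliani, Balta and Lygeros [3] address this conflict for iterative tasks. Their DeePRC algorithm lets a tube controller propose the input and adds a bounded disturbance whenever the proposal would fail to raise the rank of the Hankel matrix. The disturbance comes from the left-kernel design of van Waarde [4]. Their analysis concerns the duration of the exploration. It leaves open how much the controller must be disturbed, and whether the resulting rank survives noise.

The second question depends on the smallest singular value of the data. Quantitative versions of the Fundamental Lemma [5], [6] take a bound on this value for the input as a hypothesis. The online design of [7] secures such a bound for input/state data under bounded disturbances. Persistently exciting MPC keeps an excitation constraint or an exciting input component active during operation [8], [9]. The closest idea to ours that we know is the occasional white-noise probing of Lai and Wei [10], developed for a particular self-tuning regulator of fixed order.

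In this paper, we show that one pulse per input channel is enough, for every depth and every controller with bounded inputs. Let $M$ be the ratio of the input bound to the pulse amplitude. We give a deterministic rule with $m$ overrides and $O(L^2)$ samples that guarantees

$$
\sigma_{\min}(\mathscr H_L(u))/\sqrt T\ \ge\ \exp\Big(-(1+o(1))\sqrt{2mL\log M}\Big),
$$

where $T$ is the number of samples and $o(1)$ vanishes as first $L\to\infty$ and then $M\to\infty$. We prove that no exploration signal of the same amplitude has a better worst-case exponent in this limit, however often it acts. With $m-1$ overrides, the guarantee is zero.

The proof compares the recorded trajectory with the one that would have occurred without a pulse. At most times, the past data already predict this unobserved continuation. A pulse at such a time therefore embeds an experiment from rest in the running loop. We then apply the result to DeePRC, where it bounds the cost of exploration independently of the desired horizon.

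*Notation.* Intervals of time indices consist of integers, and $u_{[a,b]}=\operatorname{col}(u_a,\dots,u_b)$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $e_i$ is the $i$-th unit vector. We write $\sigma_{\min}(H)=\min_{|\pi|=1}|\pi^\top H|$ and $\sigma_j(H)$ for the $j$-th largest singular value. An integral without limits is the mean over the unit circle, and $\log^+=\max(\log,0)$.

## II. Preliminaries

### A. Problem Setting

The input is the sum

$$
u_t=\tilde u_t+d_t\in\mathbb R^m,\qquad \|d_t\|_\infty\le 1,
$$

of the controller's proposal $\tilde u_t$ and an exploration signal $d_t$, whose amplitude we have scaled to one. An *override* is a time with $d_t\neq0$. An exploration rule chooses $d_t$ from $\tilde u_t$ and the past data.

A *loop* is any sequence of maps $\tilde u_t=F_t(d_0,\dots,d_{t-1})$. These maps absorb the plant, the controller, the initial state and the references, and they are unknown to the exploration rule. They may be nonlinear, discontinuous and time-varying. Noise that is independent of the rule's randomness is covered by conditioning on it.

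**Assumption 1.** The loop is *$M$-bounded*: $\|u_t\|_\infty\le M$ for every $t$ and every admissible $d$.

This forces $M\ge1$. It holds for any controller that robustly enforces bounded input constraints.

For a signal of length $T$, the Hankel matrix $\mathscr H_L(u)$ has columns $\varphi_s(u)=u_{[s-L+1,s]}$, $s\in[L-1,T-1]$. We identify $\pi=\operatorname{col}(p_{L-1},\dots,p_0)$ with the row polynomial $p(z)=\sum_kp_k^\top z^k$, so that $\pi^\top\varphi_s(u)=(p*u)_s$.

### B. Review of the Left-Kernel Design

For statements about input/output data, the plant is a controllable and observable system

$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t \tag{1}
$$

of order $n$, and $L$ exceeds its lag. The columns of $\mathscr H_L(u,y)$ span all trajectories of length $L$ exactly when

$$
\operatorname{rank}\mathscr H_L(u,y)=mL+n. \tag{2}
$$

A single run needs at least $T_0=(m+1)L+n-1$ samples for this.

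Let $c_t(v)=\operatorname{col}(y_{[t-L+1,t-1]},u_{[t-L+1,t-1]},v)$, and let $\mathcal S_t$ be the span of $c_s(u_s)$, $s\in[L-1,t-1]$. The left-kernel design of [3], [4] sets $d_t=0$ if $t<L-1$ or $c_t(\tilde u_t)\notin\mathcal S_t$. Otherwise it selects any $d_t$ with $c_t(\tilde u_t+d_t)\notin\mathcal S_t$. We apply this test to the current run only. Data from earlier iterations can be appended afterwards.

## III. Exact Rank with $m$ Overrides

The sample count in the next result is due to [4], whose argument goes back to Hautus [11]. We add the count of overrides. For scalar sequences, the underlying effect is the jump in linear complexity after a discrepancy [12].

**Theorem 1.** *For system (1) and any controller, the left-kernel design is feasible and reaches (2) with $T_0$ samples and at most $m$ overrides. If $\tilde u_t=Kx_t$, no signal with fewer than $m$ overrides ever reaches (2).*

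*Proof.* Let $\xi_t=\operatorname{col}(x_{t-L+1},u_{[t-L+1,t]})$. By observability, $c_t(u_t)$ is an injective linear function of $\xi_t$, so we may work with $\mathcal Z_t=\operatorname{span}\{\xi_s:L-1\le s<t\}$. We have $\xi_{t+1}=\mathcal A\xi_t+\mathcal Bu_{t+1}$ with $\mathcal B=\operatorname{col}(0,I_m)$. This pair is controllable, since it describes (1) preceded by $L$ delays.

Suppose the proposed column lies in $\mathcal Z_t$. If also $\operatorname{image}\mathcal B\subseteq\mathcal Z_t$, then $\mathcal A\xi_s\in\mathcal Z_t$ for all $s<t$. Controllability then gives $\mathcal Z_t=\mathbb R^{mL+n}$. Hence, until the rank is full, some $d_t=e_i$ raises it. The rank thus grows at every step and is full after $T_0$ samples.

At an override, the proposed column is in $\mathcal Z_t$ and the applied one is not. Their difference satisfies $\mathcal Bd_t\in\mathcal Z_{t+1}\setminus\mathcal Z_t$. So $\dim(\mathcal Z_t\cap\operatorname{image}\mathcal B)$ increases, which can happen at most $m$ times.

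If $\tilde u_t=Kx_t$, each column of $\mathscr H_L(u,y)$ is a fixed linear function of one state and one column of $\mathscr H_L(d)$. With fewer than $m$ overrides, $\mathscr H_L(d)$ has at most $(m-1)L$ nonzero columns. The rank is then at most $n+(m-1)L$. ∎

This design can end with an exponentially small singular value, as Section VI shows. We next time the overrides differently to obtain a margin.

## IV. Sparse Active Exploration

### A. Quiet Times

Fix an integer $\Delta>L$ and numbers $\theta\in(0,1)$, $\lambda>0$. Define

$$
V_t(u)=\lambda I+\sum_{s=L-1}^{t-1}\varphi_s(u)\varphi_s(u)^\top,\qquad h=(1+TM^2/\lambda)^\theta .
$$

A time $t\in[L-1,T-\Delta]$ is *quiet* for $u$ if $V_{t+\Delta}(u)\preceq hV_t(u)$. The following count uses the log-determinant potential familiar from least squares [13].

**Lemma 2.** *If $\|u_s\|_\infty\le M$ for all $s$, at most $mL\Delta/\theta$ times are not quiet for $u$.*

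*Proof.* Since $V_{t+\Delta}\succeq V_t$, a time that is not quiet has $\det V_{t+\Delta}>h\det V_t$. The diagonal entries of $V_T$ are at most $\lambda+TM^2$. Telescoping and Hadamard's inequality give

$$
\sum_t\log\frac{\det V_{t+\Delta}}{\det V_t}\le\Delta\log\frac{\det V_T}{\lambda^{mL}}\le\frac{mL\Delta}{\theta}\log h .
$$

All terms of the sum are nonnegative, and the count follows. ∎

### B. Random and Triggered Pulses

Given $\beta\in(0,1)$, set

$$
W=\Big\lceil\frac{m^2L\Delta}{\theta\beta}\Big\rceil,\qquad T=L-1+m(W+\Delta).
$$

Let $\mathcal I_i$ consist of the $W$ consecutive times starting at $L-1+(i-1)(W+\Delta)$.

> **Algorithm 1: Exploration with $m$ pulses**
>
> For $i=1,\dots,m$, select $\tau_i\in\mathcal I_i$ and apply $d_{\tau_i}=e_i$. Set $d_t=0$ at all other times. Use one of the following timings throughout.
>
> *Random timing.* Draw the $\tau_i$ uniformly and independently.
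>
> *Triggered timing.* Let $\tau_i$ be the first $t\in\mathcal I_i$ at which the recorded input $u_{[0,t-1]}$ has a continuation $\bar u$ with
> $$
> \bar u_t=\tilde u_t,\qquad \|\bar u_{[t,t+\Delta-1]}\|_\infty\le M,\qquad V_{t+\Delta}(\bar u)\preceq hV_t(u). \tag{3}
> $$

Random timing uses no measurements and does not need $M$ or $\lambda$. The test (3) is convex. If $\bar\Phi$ collects the $\Delta$ new columns, its last condition reads $\bar\Phi\bar\Phi^\top\preceq(h-1)V_t(u)$, which a Schur complement turns into a linear matrix inequality. The continuation $\bar u$ is never applied.

### C. The Embedded Experiment

Let $u^i$ be the input that the loop generates when only the first $i$ pulses are applied. Put $\bar u^i=u^{i-1}$ for random timing. For triggered timing, let $\bar u^i$ be the continuation found in (3). The *responses*

$$
r^i_k=u_{\tau_i+k}-\bar u^i_{\tau_i+k},\qquad k\in[-L+1,\Delta-1],
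$$

satisfy, by causality and Assumption 1,

$$
r^i_k=0\ \ (k<0),\qquad r^i_0=e_i,\qquad \|r^i_k\|_\infty\le2M. \tag{4}
$$

Define $\mathcal R=[\mathscr H_L(r^1)\ \cdots\ \mathscr H_L(r^m)]$. This is the data matrix of $m$ pulse experiments from rest. The recorded data dominate it in the following sense.

**Theorem 3.** *Let Assumption 1 hold. Triggered timing always selects all $m$ pulses and gives*

$$
\mathcal R\mathcal R^\top\preceq2mh\big(\lambda I+\mathscr H_L(u)\mathscr H_L(u)^\top\big). \tag{5}
$$

*Random timing gives (5) with probability at least $1-\beta$. Moreover, let $\underline\sigma\in(0,1]$ be a deterministic lower bound on $\sigma_{\min}(\mathcal R)$, and take $\lambda^{1-\theta}=\underline\sigma^2/(8mTM^2)$. Then (5) implies*

$$
\sigma_{\min}(\mathscr H_L(u))\ge\Big(\frac{\underline\sigma}{M\sqrt{8mT}}\Big)^{1/(1-\theta)}. \tag{6}
$$

*Proof.* Under random timing, $u^{i-1}$ is independent of $\tau_i$. By Lemma 2, $\tau_i$ is quiet for $u^{i-1}$ with probability at least $1-\beta/m$. Thus all $\bar u^i$ satisfy (3) with probability at least $1-\beta$.

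Under triggered timing, $\mathcal I_i$ contains a quiet time for $u^{i-1}$, because $W>mL\Delta/\theta$. If the test has not succeeded earlier, $u^{i-1}$ is a feasible continuation at that time. So the $i$-th pulse is applied.

Write $\mathscr H_L(r^i)=\Phi_i-\bar\Phi_i$, where the two matrices collect the windows of $u$ and $\bar u^i$ that end in $[\tau_i,\tau_i+\Delta-1]$. We have $\Phi_i\Phi_i^\top\preceq V_T(u)$, and (3) gives $\bar\Phi_i\bar\Phi_i^\top\preceq(h-1)V_T(u)$. Hence $\mathscr H_L(r^i)\mathscr H_L(r^i)^\top\preceq2hV_T(u)$. Summing over $i$ proves (5).

Finally, $\lambda\le1$ gives $h\le2TM^2\lambda^{-\theta}$. With $\sigma=\sigma_{\min}(\mathscr H_L(u))$, inequality (5) yields

$$
8mTM^2\lambda^{1-\theta}=\underline\sigma^2\le4mTM^2\lambda^{-\theta}(\lambda+\sigma^2).
$$

Therefore $\sigma^2\ge\lambda$, which is (6). ∎

## V. Properties and Guarantees

Define the matrix polynomial $G(z)=\sum_{k=0}^{\Delta-1}[r^1_k\ \cdots\ r^m_k]z^k$. Then $G(0)=I$, and $\pi^\top\mathcal R$ lists the first $\Delta$ coefficients of $p(z)G(z)$.

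### A. Excitation of Bounded Loops

We start with an inequality of Remez type. Both here and in Section V-B we use

$$
\omega(z)=\sqrt{1+\frac{4a^2z}{(1-z)^2}},\qquad a\in(0,1),\quad \rho=\sqrt{1-a^2}. \tag{7}
$$

On the open unit disc, $z/(1-z)^2$ omits $(-\infty,-1/4]$. The principal branch of $\omega$ is therefore analytic there, with $\operatorname{Re}\omega>0$. On the circle, $\omega(e^{i\vartheta})^2=1-a^2/\sin^2(\vartheta/2)$. The function $(1-z)\omega(z)$ is continuous on the closed disc and analytic at $z=1$, where it equals $2a$.

**Lemma 4.** *Let $q$ be a complex polynomial of degree at most $L$ with $\int\log^+|q|\le\Gamma$, where $\Gamma>0$. Then $\log|q(1)|\le\sqrt{2\Gamma L}+\Gamma$.*

*Proof.* Assume $q(1)\ne0$ and take $\rho=e^{-\Gamma/L}$ in (7). The function

$$
f(z)=\frac{1-\omega(z)}a+\frac{1+z}{1-z}
$$

is bounded and analytic in the disc, since the poles at $1$ cancel. It has real coefficients and $f(0)=1$. On the circle, $\nu=\operatorname{Re}f=(1-\operatorname{Re}\omega)/a$ is thus a probability density with $0\le\nu\le1/a$.

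For $|w|<1$, put $\Psi(w)=\int\nu(z)\log(1-wz)-\log(1-w)$. Expanding the logarithms gives

$$
w\Psi'(w)=\frac w{1-w}-\frac{f(w)-1}2=\frac{\omega(w)-1}{2a}.
$$

In the upper half-disc $\operatorname{Im}\omega>0$, so $\operatorname{Re}\Psi(|w|e^{i\vartheta})$ decreases for $\vartheta\in[0,\pi]$. Also $\omega<1$ on $(-1,0)$. By conjugate symmetry,

$$
\operatorname{Re}\Psi(w)\ge-\frac{I(a)}{2a},\qquad I(a)=\int_0^1\frac{1-\omega(-x)}x\,dx .
$$

By continuity, this extends to $|w|=1$, $w\neq1$. The substitution $t=(1-x)/(1+x)$ gives

$$
I'(a)=\int_0^1\frac{2a\,dt}{\sqrt{\rho^2+a^2t^2}}=2\operatorname{artanh}a .
$$

Since $I(0)=0$, we get $I(a)=2a\operatorname{artanh}a+2\log\rho$.

On the circle, each linear factor of $q$ has modulus proportional to $|1-wz|$ for some $|w|\le1$. Summing over the factors,

$$
\log|q(1)|\le\int\nu\log|q|+\frac{LI(a)}{2a}\le\frac\Gamma a+L\operatorname{artanh}a-\frac\Gamma a .
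$$

Finally, $L\operatorname{artanh}a=L\log(1+a)+\Gamma$ and $a^2\le2\Gamma/L$. ∎

The next proof follows the method of Borwein and Erdélyi [14] for power series with bounded coefficients. It applies subharmonicity on a curve that approaches the unit circle only near the frequency of interest.

**Lemma 5.** *Let $\eta\in(0,1/4]$ and $\Gamma=m\log(8mM/\eta)/(1-2\eta)$. Any sequences satisfying (4) have*

$$
\sigma_{\min}(\mathcal R)\ge\underline\sigma:=\Big(3mM\Delta^{3/2}e^{\sqrt{2\Gamma L}+\Gamma}\Big)^{-\Delta/(\Delta-L)}.
$$

*Proof.* Suppose $|\pi|=1$ and $|\pi^\top\mathcal R|\le\sigma$ with $\sigma\in(0,1)$. It suffices to show $\sigma\ge\underline\sigma$. Set $\varrho=\sigma^{1/\Delta}$. The product $pG$ has fewer than $L$ coefficients of index at least $\Delta$, each of norm at most $2mM\sqrt L$. Hence, for $|z|<1$,

$$
|p(\varrho z)G(\varrho z)|\le\varepsilon:=3mM\Delta^{3/2}\sigma,\qquad
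\|G(\varrho z)\|\le b(z):=\frac{2mM}{1-|z|}.
$$

The modulus of the determinant is the product of the singular values, and $b\ge1$. Thus

$$
\log|\det G(\varrho z)|\le m\log b(z)-\log^+\big(|p(\varrho z)|/\varepsilon\big). \tag{8}
$$

By Parseval's identity, there are $|z_0|=1$ and a complex unit vector $v$ with $|p(\varrho z_0)v|\ge\varrho^L$. Define

$$
z(\zeta)=z_0\big(\eta+(1-\eta)\zeta\big),\qquad q(\zeta)=p(\varrho z(\zeta))v/\varepsilon .
$$

Then $z(\zeta_0)=0$ for $\zeta_0=-\eta/(1-\eta)$, and the Poisson kernel $P$ at $\zeta_0$ is at least $1-2\eta$.

For $|\zeta|=1$ we have $1-|z(\zeta)|^2=\eta(1-\eta)|1-\zeta|^2$, so $b(z(\zeta))\le8mM/(\eta|1-\zeta|^2)$. Moreover, $\int P\log|1-\zeta|=\log|1-\zeta_0|\ge0$. Subharmonicity and (8) now give

$$
0=\log|\det G(0)|\le m\log\frac{8mM}\eta-(1-2\eta)\int\log^+|q| .
$$

Lemma 4 applies and yields $\varrho^L/\varepsilon\le|q(1)|\le e^{\sqrt{2\Gamma L}+\Gamma}$. This rearranges to $\sigma\ge\underline\sigma$. ∎

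We can now state the main result.

**Theorem 6.** *Fix $m$, $M\ge1$, $\eta\in(0,1/4]$ and $\beta\in(0,1)$. Run Algorithm 1 with $\theta=\eta$, $\Delta=\lceil L/\eta\rceil$ and $\lambda$ given by Theorem 3 and Lemma 5. It uses $m$ overrides and $T=O(m^3L^2/(\eta^2\beta))$ samples. For $L\ge L_0(m,M,\eta,\beta)$ and every $M$-bounded loop,*

$$
\sigma_{\min}(\mathscr H_L(u))\ge\sqrt T\exp\Big(-(1+7\eta)\sqrt{2mL\log(8mM/\eta)}\Big).
$$

*This always holds under triggered timing, and holds with probability at least $1-\beta$ under random timing.*

*Proof.* Combine (6) with Lemma 5 and $\Delta/(\Delta-L)\le1/(1-\eta)$. This gives

$$
-\log\frac{\sigma_{\min}(\mathscr H_L(u))}{\sqrt T}\le\frac{\sqrt{2mL\log(8mM/\eta)}}{(1-\eta)^2\sqrt{1-2\eta}}+O(\log L),
$$

uniformly over the loops. The factor $(1-\eta)^{-2}(1-2\eta)^{-1/2}$ is convex, equals $1$ at $\eta=0$, and is below $2.6$ at $\eta=1/4$. It is therefore strictly less than $1+7\eta$, and the gap absorbs the logarithmic term. ∎

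### B. Optimality among All Exploration Signals

We next construct a loop that hides one direction from every exploration signal. It is a noise-shaping filter, in the spirit of exponentially accurate sigma-delta modulation [15].

**Theorem 7.** *Let $M>13$, and let $\gamma>0$ solve $13(1+2\gamma)e^\gamma=M$. For all large $L$, there is an $M$-bounded linear time-invariant loop such that, for every admissible $d$ and every $T\ge L$,*

$$
\sigma_{\min}(\mathscr H_L(u))\le c\sqrt{LT}\,e^{-\sqrt{2m\gamma L}},
$$

*where $c$ depends only on $m$ and $M$.*

*Proof.* Let $l=\lfloor L/m\rfloor-1\ge2\gamma$ and take $\rho=e^{-\gamma/l}$ in (7). The function

$$
g(z)=\frac{1+z+(1-z)\omega(z)}{2\rho}
$$

satisfies $g^2-(1+z)g/\rho+z=0$, with $g(0)=1/\rho$ and $g(1)=(1+a)/\rho$. In particular, it has no zeros in the closed disc.

For $|\vartheta|\le\pi$, the number $e^{-i\vartheta/2}g(e^{i\vartheta})$ solves $x^2-2x\cos(\vartheta/2)/\rho+1=0$. When $\cos(\vartheta/2)\le\rho$, both roots have modulus one. Otherwise it is the root larger than one, by continuity from $\vartheta=0$. Thus $|g|\ge1$ on the circle, and also in the disc by the maximum principle for $1/g$.

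Let $f_j=(1-z)^2g^{-j}$, and let $\|\cdot\|_1$ denote the sum of the moduli of the Taylor coefficients. Differentiating the quadratic equation gives

$$
(1-z)^2\frac{g'}g=\frac{2a^2}{\omega(\omega+1)},\qquad\text{so}\qquad |f_j'|\le2|1-z|+\frac{2ja^2}{|\omega|}.
$$

The only singularities of $1/\omega$ on the circle are two inverse square roots, so $f_j'$ lies in the Hardy space $H^1$. Direct integration gives

$$
\int|1-z|=\frac4\pi,\qquad \int\frac1{|\omega|}=1+\frac2\pi\operatorname{arcosh}\frac1\rho\le2 .
$$

Hardy's inequality [16, Ch. 3] states that $\|f\|_1\le|f(0)|+\pi\int|f'|$ whenever $f'\in H^1$. With $a^2\le2\gamma/l$, we obtain

$$
\|f_j\|_1\le9+26\gamma j/l. \tag{9}
$$

Let $Z$ be the $m\times m$ matrix with ones on the first superdiagonal and zeros elsewhere. Define the loop by $u=S*d$, where

$$
S(z)=e^\gamma(1-z)^2\big(g^{-l}I-zZ\big).
$$

Since $S(0)=I$, the proposal $\tilde u_t$ depends only on past values of $d$. By (9), the $\|\cdot\|_1$ norms in each row of $S$ sum to at most $e^\gamma(13+26\gamma)=M$. The loop is therefore $M$-bounded.

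The Chebyshev-type functions $Q_j=g^j+z^jg^{-j}$ satisfy $Q_0=2$, $Q_1=(1+z)/\rho$ and $Q_{j+1}=Q_1Q_j-zQ_{j-1}$. They are thus real polynomials of degree at most $j$. Take

$$
p=\big[\,Q_l\quad zQ_{2l}\quad\cdots\quad z^{m-1}Q_{ml}\,\big],
$$

whose degree is at most $L-1$. The first entry of $p(g^{-l}I-zZ)$ is $1+z^lg^{-2l}$. For $i\ge2$, the positive powers of $g$ cancel, and the $i$-th entry is

$$
z^{i-1}\big(z^{il}g^{-(i+1)l}-z^{(i-1)l}g^{-(i-1)l}\big).
$$

By (9), $|(p*u)_s|\le2me^\gamma(9+26(m+1)\gamma)$ for every $s$ and every admissible $d$.

On the other hand, the coefficient vector of $p$ has norm at least $Q_{ml}(1)/\sqrt L\ge g(1)^{ml}/\sqrt L$. Since $\cosh x\le e^{x^2/2}$,

$$
ml\log g(1)=ml\operatorname{arcosh}(e^{\gamma/l})\ge m\sqrt{2\gamma l}\ge\sqrt{2m\gamma(L-2m)} .
$$

Normalizing $p$ and summing over at most $T$ columns proves the bound. ∎

To compare the two results, let $\alpha_j(L,M)$ be the supremum of the values of $\sigma_{\min}(\mathscr H_L(u))/\sqrt T$ that can be guaranteed for all $M$-bounded loops. The supremum is over all lengths $T$ and all deterministic rules with at most $j$ overrides.

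**Corollary 8.** *Fix $m$. If $j<m$, then $\alpha_j=0$. If $m\le j\le\infty$, then $-\log\alpha_j(L,M)=\Theta(\sqrt L)$ for each $M>13$, and*

$$
\lim_{M\to\infty}\ \limsup_{L\to\infty}\ \left|\frac{-\log\alpha_j(L,M)}{\sqrt{2mL\log M}}-1\right|=0 .
$$

*Proof.* For $j<m$, the loop $\tilde u\equiv0$ gives rank at most $(m-1)L$. Otherwise $\alpha_m\le\alpha_j\le\alpha_\infty$, and Theorems 6 and 7 bound the two ends. As $M\to\infty$, both $\gamma$ and $\log(8mM/\eta)$ are asymptotic to $\log M$. Finally, $\eta$ is arbitrary. ∎

### C. Incrementally Stable Loops

The same $m$ pulses give a much larger margin when the loop forgets them exponentially fast.

**Assumption 2.** There are $c_0\ge1$ and $\mu\in(0,1)$ with the following property. If $d_t=0$ for $t\ge\tau$, then adding a pulse $e_i$ at time $\tau$ changes each entry of $u_{\tau+k}$ by at most $c_0\mu^k$, for all $k\ge0$.

**Theorem 9.** *Let Assumptions 1 and 2 hold. Put $b=\mu^{-1/2}$, $c_1=mc_0/(1-\sqrt\mu)$ and $\kappa=m\log c_1/\log b$. Use random timing with $\Delta=2L$ and $\theta=1/2$. For all large $L$, with probability at least $1-\beta$,*

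$$
\sigma_{\min}(\mathscr H_L(u))\ge cL^{-2\kappa-3},
$$

*where $c>0$ depends only on $m,M,c_0,\mu,\beta$.*

*Proof.* Assumption 2 gives $\|G(z)\|\le c_1$ for $|z|\le b$. Let the unit vector $\pi$ attain $\sigma_{\min}(\mathcal R)$. On the unit disc,

$$
|pG|\le\varepsilon:=\sqrt{2L}\,\sigma_{\min}(\mathcal R)+mc_0L^{3/2}\mu^L .
$$

Let $z_0$ maximize $|p|$ on the circle, so that $|p(z_0)|\ge1$. Bernstein's inequality $\max|p'|\le L\max|p|$ gives $|p|\ge1/2$ on the disc of radius $1/(4L)$ around $z_1=(1-\frac1{4L})z_0$. Thus $f=c_1^{-m}\det G$ satisfies $|f|\le2\varepsilon$ on this small disc, and $|f|\le1$ for $|z|\le b$.

The map $\psi(z)=b(z-z_1)/(b^2-\bar z_1z)$ sends $|z|\le b$ onto the closed unit disc. The set $|\psi|\le1/(8bL)$ lies in the small disc, and $|\psi(0)|\le1/b$. The three-circles theorem for $f\circ\psi^{-1}$ gives

$$
c_1^{-m}=|f(0)|\le(2\varepsilon)^{\log b/\log(8bL)} .
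$$

Hence $2\varepsilon\ge(8bL)^{-\kappa}$, and $\sigma_{\min}(\mathcal R)\ge c'L^{-\kappa-1/2}$ for large $L$. Now apply (6) with $T=O(L^2)$. ∎

### D. Linear Experiment Length for One Input

**Theorem 10.** *Let $m=1$ and let Assumption 1 hold. Set $W=\lceil7L/\beta\rceil$ and $T=W+6L$. Apply one unit pulse at a time drawn uniformly from $[2L-1,2L-2+W]$. For $L\ge L_0(M)$, with probability at least $1-\beta$,*

$$
\sigma_{\min}(\mathscr H_L(u))\ge\exp\big(-6\sqrt{L\log(32M)}\big).
$$

*Proof.* Let $\underline\sigma$ be the bound of Lemma 5 for depth $2L$, $\Delta=4L$ and $\eta=1/4$. Put $\varepsilon=\underline\sigma/(12L)$. Then $-\log\varepsilon=\sqrt{32L\log(32M)}+O(\log L)$, so $\varepsilon$ exceeds the claimed bound for large $L$. Call a pulse time *bad* if it gives $\sigma_{\min}(\mathscr H_L(u))<\varepsilon$. We show that at most $7L$ times are bad.

For each bad time, choose a unit-norm polynomial attaining the smallest singular value, and a point of the circle where its modulus is largest. If more than $7L$ times are bad, two of these points are within arc length $1/L$. Denote the corresponding times by $\tau<\hat\tau$, the inputs by $u,\hat u$, and the polynomials by $p,\hat p$.

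By Bernstein's inequality, $|p\hat p|\ge1/4$ at the midpoint of the arc. The coefficient norm of $p\hat p$ is therefore at least $1/(4\sqrt{2L})$. Scalar filters commute, so Young's inequality bounds the norm of

$$
(p\hat p)*(u-\hat u)=\hat p*(p*u)-p*(\hat p*\hat u)
$$

on $[2L-1,T-1]$ by $2\sqrt L\,\varepsilon$. The difference $u-\hat u$, shifted by $\tau$, satisfies (4). Lemma 5 then gives $\underline\sigma\le8\sqrt2L\varepsilon<\underline\sigma$, a contradiction. ∎

### E. Consequences for DeePRC

The preceding bounds carry over to the rank condition (2) with a polynomial loss. We use the Cayley–Hamilton argument of [6], [17] and track its dependence on $L$.

**Lemma 11.** *There is $c>0$, depending only on system (1), such that every trajectory satisfies*

$$
\sigma_{mL+n}(\mathscr H_L(u,y))\ge cL^{-n}\sigma_{\min}(\mathscr H_{L+n}(u)).
$$

*Proof.* Assume $\sigma=\sigma_{\min}(\mathscr H_{L+n}(u))>0$. Let $\bar w$ be an input/output trajectory on $[0,L-1]$ of unit norm. Implied constants below depend only on (1).

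By observability, the state sequence of $\bar w$ has norm $O(1)$. By controllability, we can extend it backwards to start from rest at time $-n$, still with norm $O(1)$. Choose $K_0$ with $(A+BK_0)^n=0$ and put $v=\bar u-K_0\bar x$. Then $\bar w=\mathcal N*v$, where $\mathcal N$ is the closed-loop impulse response and is supported on $[0,n]$.

Let $\chi$ be the characteristic polynomial of $A$ and $\mathsf s$ the forward shift. The equation $\chi(\mathsf s)v'=v$ on $[-n,L-1]$ has a solution with $|v'|\le(L+2n)^n|v|$. To find it, solve each first-order factor forwards if its root has modulus at most one, and backwards otherwise, then take the real part. The trajectory $w'=\mathcal N*v'$ on $[0,L+n-1]$ has norm $O(L^n)$ and satisfies $\chi(\mathsf s)w'=\bar w$.

Choose $g'$ of norm $O(L^n/\sigma)$ such that $\mathscr H_{L+n}(u)g'$ is the input of $w'$. Then $\mathscr H_{L+n}(u,y)g'-w'$ is a zero-input trajectory, which $\chi(\mathsf s)$ annihilates. Hence $\bar w=\mathscr H_L(u,y)(\chi*g')$. Every unit vector in the $(mL+n)$-dimensional trajectory space thus has a preimage of norm $O(L^n/\sigma)$. ∎

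Tube DeePRC [3] computes a nominal trajectory that does not depend on the current iteration's disturbances. A fixed stabilizing linear feedback acts on the deviation from it. Under the hypotheses of [3, Sec. V-A], the scheme remains feasible and satisfies the input and output constraints for every sequence $d_t\in\mathcal D$.

**Corollary 12.** *Consider Tube DeePRC on system (1) under those hypotheses, with $\mathcal D=[-1,1]^m$ and a bounded input constraint set. Let $L=\ell+\bar N$, where $\ell$ bounds the lag and $\bar N$ is the desired horizon. During one iteration, recorded for $T$ steps, use the design of Theorem 9 with depth $L+n$. There are constants $c_2,c_3$, independent of $\bar N$, such that:*

1. *All constraints are satisfied.*
2. *For large $\bar N$, $\sigma_{mL+n}(\mathscr H_L(u,y))\ge L^{-c_2}$ with probability at least $1-\beta$.*
3. *The infinite-horizon quadratic costs $J$ and $J_0$ of the iteration with and without the pulses satisfy $|\sqrt J-\sqrt{J_0}|\le c_3m$.*

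*Statements 1 and 3 also hold for the left-kernel design of Section II-B.*

*Proof.* Statement 1 is the cited guarantee, and it implies Assumption 1. The deviation from the nominal trajectory is the output of a fixed stable linear system driven by $d$. This gives Assumption 2, so statement 2 follows from Theorem 9 and Lemma 11.

The deviation is a sum of at most $m$ pulse responses, and $\sqrt J$ is a weighted $\ell_2$ norm of the tracking error. The triangle inequality gives statement 3. For the left-kernel design, the count of $m$ pulses comes from Theorem 1. ∎

## VI. Examples

The benchmark of [3] is a minimal system with $n=4$ and $m=2$. It uses $\ell=4$ and $\bar N=50$, so $L=54$ and the required rank is $112$. By Theorem 1, a run of $165$ samples reaches this rank with at most two overrides, whatever the controller proposes. Two overrides also suffice for $\bar N=500$, in a run of $1515$ samples.

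To see why rank alone is not enough, consider the scalar $M$-bounded loop $u_t=d_t-(M-1)d_{t-1}$ with $M>2$. Apply the left-kernel design to its input Hankel matrix. It overrides once, say with $d_{L-1}=1$, and stops at $T=2L-1$. For

$$
p(z)=\sum_{k<L}(M-1)^kz^k
$$

we get $\pi^\top\mathscr H_L(u)=[1\ 0\ \cdots\ 0]$. Thus $\sigma_{\min}(\mathscr H_L(u))\le(M-1)^{-(L-1)}$. Theorem 10 also uses one override, and a run longer by only a constant factor. It guarantees an exponent of order $\sqrt L$ for this and every other $M$-bounded loop.

## VII. Conclusion

In this work, we showed that $m$ overrides are necessary and sufficient to guarantee excitation of any depth for an arbitrary loop with $m$ bounded inputs. For $M>13$ they attain the optimal order of the worst-case exponent, and as $M\to\infty$ also its constant. For DeePRC, this gives safe exploration with a polynomial singular value margin and a cost bounded independently of the horizon.

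The rates are asymptotic in $L$, and we have not tuned the constants for moderate horizons. Whether $O(L)$ samples suffice for the same order of the exponent when $m\ge2$, and the exact constant for fixed $M$, remain open.
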